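# The Sharp Horizon Dependence of Path Space Estimates for Discrete Generation Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the empirical measure of the paths, up to time $n$, of $N$ particles in mean field interaction. The limiting semigroup is assumed to contract in total variation, and the transitions to have log-densities that are smooth in the measure argument, with a sub-Gaussian envelope. We prove that the $\mathbb L_p$-error on bounded path functionals is at most a constant times $\sqrt{p/N}+\sqrt n/N$. A two-state Feynman-Kac model shows that this order is optimal. The best constant in the $N^{-1/2}$ estimate of Del Moral, Kouritzin and Miclo is therefore of order $\sqrt p+n^{1/4}$ on this class. When the envelope is bounded, we also prove that functionals of the whole infinite paths concentrate around their mean as they would for $N/\kappa$ independent samples, with $\kappa$ independent of $N$.

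**Keywords** Interacting particle systems, McKean measures, Feynman-Kac formulas, relative entropy, concentration inequalities.

**AMS Subject Classification** Primary: 60K35, 60E15. Secondary: 65C35.

## 1 Introduction

Particle approximations of nonlinear Markov chains are used in filtering, genetics and kinetic theory, often over horizons much longer than the population size. For stable models, the error of a single generation does not grow with time. Less is known about quantities that depend on whole trajectories, such as hitting times and occupation times.

Del Moral, Kouritzin and Miclo [11] bound the error on path space by $c_p(n)/\sqrt N$, without quantifying $c_p(n)$, and give a separate time-uniform bound for one generation. We determine the order of $c_p(n)$ for contractive models with smooth log-densities. The Monte Carlo rate holds with a fixed constant up to horizons of order $N$, and the approximation is consistent as long as $n=o(N^2)$. In the Feynman-Kac case we need only the hypotheses that [11] uses for one generation. For general models we need a smoothness condition not made in [11], and we show that it cannot be omitted.

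Section 2 describes the model and earlier work, and states the results. The upper bounds are proved in subsections 3.1 to 3.4 and applied in subsection 3.5. Section 4 contains the lower bounds.

## 2 Background

### 2.1 Notation and Model

Let $E$ be a standard Borel space, $\mathbf M_1(E)$ its probability measures, and $\mathcal B_b(E)$ its bounded measurable functions with the supremum norm. For signed measures, $\|\mu\|=\sup_{\|f\|\le1}|\mu(f)|$. The *overlap* of two probability measures is $1-\frac12\|\mu-\nu\|$, and Dobrushin's coefficient is $\beta(K)=\frac12\sup_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|$. We write $H(\cdot|\cdot)$ for relative entropy and $m(x)=\frac1N\sum_i\delta_{x^i}$ for $x\in E^N$.

Given Markov kernels $\mathcal K_{n,\mu}$ and an initial law $\eta_0$, set
$$\Phi_n(\mu)=\mu\mathcal K_{n,\mu},\qquad \Phi_{q,n}=\Phi_n\circ\dots\circ\Phi_{q+1},\qquad \eta_n=\Phi_{0,n}(\eta_0).$$
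The particle system starts from $\xi_0\sim\eta_0^{\otimes N}$ and evolves according to
$$\mathbb P(\xi_n\in dy\,|\,\xi_{n-1})=\prod_{i=1}^N\mathcal K_{n,m_{n-1}}(\xi^i_{n-1},dy^i),\qquad m_n=m(\xi_n).$$
We compare the empirical measure of the paths with the McKean measure:
$$\eta^N_{[0,n]}=\frac1N\sum_{i=1}^N\delta_{(\xi^i_0,\dots,\xi^i_n)},\qquad
\eta_{[0,n]}(dx)=\eta_0(dx_0)\prod_{t=1}^n\mathcal K_{t,\eta_{t-1}}(x_{t-1},dx_t).$$
Their marginals on a finite set of times $I$ are denoted by $\eta^N_I$ and $\eta_I$. As in [11], a path follows one label $i$. It is not an ancestral line.

### 2.2 Existing Estimates

Under a Lipschitz condition on $\mu\mapsto\mathcal K_{n,\mu}$, Theorem 1 of [11] gives
$$\mathbb E\big(|\eta^N_{[0,n]}(f)-\eta_{[0,n]}(f)|^p\big)^{1/p}\le \frac{c_p(n)}{\sqrt N}\|f\|. \tag{1}$$
Under a further stability condition it gives a constant independent of $n$ when $f$ depends only on $x_n$. The latter estimate has been refined into concentration inequalities [14] and extended to non-compact Feynman-Kac models; see [10, 19] for recent work.

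On path space, Del Moral and Miclo [13] and Del Moral [8, Chapter 8] study the relative entropy of $q$ paths with respect to $\eta_{[0,n]}^{\otimes q}$. For mixing Feynman-Kac models it is $O(qn/N)$. Taking $q=N$ gives $c_2(n)=O(\sqrt{n+1})$, and consistency for $n=o(N)$. This is the best horizon dependence in (1) that I know of. Ancestral lines, which behave differently, are studied in [9].

For diffusions, Bolley [3] proves path space concentration on a fixed time interval. Lacker [16] obtains the entropy bound $O(q^2/N^2)$, with constants depending on the horizon. Time-uniform versions for marginals are in [17, 2]. Even an entropy bound $O(n/N^2)$ for two paths would not give our result through Pinsker's inequality. It would bound the mean square error by $1/N+\sqrt n/N$, whereas we prove $1/N+n/N^2$.

### 2.3 Regularity and Stability Conditions

For a measurable $F:\mathbf M_1(E)\to\mathbb R$, let $[F]_1$ be its Lipschitz constant for $\|\cdot\|$. Let $[F]_2$ be the infimum of the numbers $b$ such that, for each $\mu$, some $\partial_\mu F\in\mathcal B_b(E)$ satisfies
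$$|F(\nu)-F(\mu)-(\nu-\mu)(\partial_\mu F)|\le b\|\nu-\mu\|^2\quad\text{for all }\nu .$$
Put $|F|_*=[F]_1+[F]_2$. We normalize by $\mu(\partial_\mu F)=0$. Then $\partial_\mu F(x)$ is the derivative of $F$ in the direction $\delta_x-\mu$. It is bounded by $2[F]_1$ and is measurable in any parameter of $F$.

$(\mathcal R)$ *There are Markov kernels $R_n$, measurable functions $U_n$ and $a_n\ge1$, and a constant $A\geq 1$ such that*
$$\mathcal K_{n,\mu}(x,dy)=e^{U_n(\mu,x,y)}R_n(x,dy),\qquad \sup_\mu|U_n(\mu,x,y)|+|U_n(\cdot,x,y)|_*\le a_n(x,y),$$
*and $\int R_n(x,dy)\exp(a_n(x,y)^2/A^2)\le2$ for all $n,x$.*

$(\mathcal R_b)$ *The displayed relations hold with $a_n\equiv A$.*

$(\mathcal S)$ *There is $L\ge1$ such that $\|\Phi_{q,q+L}(\mu)-\Phi_{q,q+L}(\nu)\|\le\frac12\|\mu-\nu\|$ for all $q,\mu,\nu$.*

Condition $(\mathcal R_b)$ implies $(\mathcal R)$ with $2A$ in place of $A$.

Condition $(\mathcal S)$ follows from the stability hypotheses (21)–(26) of [11]. Indeed, these imply that the Lipschitz constants $b_{q,n}$ of $\Phi_{q,n}$ satisfy $B=\sup_n\sum_{q\le n}b_{q,n}<\infty$. Hence $(n-q+1)b_{q,n}\le\sum_{r=q}^nb_{q,r}b_{r,n}\le B^2$.

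Unless stated otherwise, $C,c,\kappa,N_0$, $\rho\in(0,1)$ and the constants in $O(\cdot)$ depend only on $A$ and $L$.

### 2.4 Statement of Main Results

**Theorem 1** *Assume $(\mathcal R)$ and $(\mathcal S)$. For all $N\ge1$, $n\ge0$, $r>0$, $p\ge1$ and $f\in\mathcal B_b(E^{n+1})$ with $\|f\|\le1$,*
$$\mathbb P\big(|\eta^N_{[0,n]}(f)-\eta_{[0,n]}(f)|\ge r\big)\le2\exp\Big(\frac nN-\frac{Nr^2}{2\kappa}\Big), \tag{2}$$
$$\mathbb E\big(|\eta^N_{[0,n]}(f)-\eta_{[0,n]}(f)|^p\big)^{1/p}\le C\Big(\sqrt{\frac pN}+\frac{\sqrt n}N\Big). \tag{3}$$
*In particular, (1) holds with $c_p(n)=C(\sqrt p+n^{1/4})$.*

For bounded log-densities, the horizon affects only the bias. Write $\xi^i=(\xi^i_t)_{t\ge0}$.

**Theorem 2** *Assume $(\mathcal R_b)$ and $(\mathcal S)$.*

*(i) For all $N\geq1$ and $f_1,\dots,f_N\in\mathcal B_b(E^{\mathbb N})$,*
$$\mathbb E\Big(\prod_{i=1}^Ne^{f_i(\xi^i)}\Big)\le\prod_{i=1}^N\mathbb E\big(e^{\kappa f_i(\xi^i)}\big)^{1/\kappa}. \tag{4}$$
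*Consequently, if $f\in\mathcal B_b(E^{\mathbb N})$ and $\|f\|\le1$,*
$$\mathbb P\Big(\Big|\frac1N\sum_if(\xi^i)-\mathbb Ef(\xi^1)\Big|\ge r\Big)\le2e^{-Nr^2/(2\kappa)}.$$

*(ii) For every finite $I\subset\mathbb N$, every $p\geq 1$ and every $f\in\mathcal B_b(E^I)$ with $\|f\|\le1$,*
$$\mathbb E\big(|\eta^N_I(f)-\eta_I(f)|^p\big)^{1/p}\le C\Big(\sqrt{\frac pN}+\frac{\sqrt{|I|}}N\Big).$$

The choices $I=\{0,\dots,n\}$ and $I=\{n\}$ recover the two types of estimate in [11, Theorem 1].

Let $e_p(n,N)$ be the supremum over $\|f\|\le1$ of the left side of (3).

**Theorem 3** *There is a two-state Feynman-Kac model for which both algorithms of [11] satisfy $(\mathcal R_b)$, $(\mathcal S)$ and*
$$e_p(n,N)\ge c\min\Big(1,\sqrt{\frac pN}+\frac{\sqrt n}N\Big)\qquad\text{for all }n\ge0,\ N\ge1,\ p\ge1.$$
*For this model the smallest constant $c_p(n)$ in (1) is of exact order $\sqrt p+n^{1/4}$.*

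The proofs bound the entropies of the $N$ individual paths, under an arbitrary change of measure, by the entropy of the whole system. The passage from such a bound to (4) is the duality of Carlen and Cordero-Erausquin [6]. The use of the chain rule together with transport inequalities goes back to Marton [18]. The main work is to control the population conditionally on one entire path. Conditioning on tagged particles is also central in [16], and systems with a frozen path appear in [1, 15].

## 3 General discrete time models

We assume $(\mathcal R)$ and $(\mathcal S)$ in subsections 3.1 to 3.4. We use two standard facts [4, Chapters 2 and 4]. The first is the variational inequality $\nu(X)\le H(\nu|\mu)+\log\mu(e^X)$. The second is
$$\mu(|X-b|>r)\le Be^{-r^2/\sigma^2}\ \ \forall r>0\quad\Longrightarrow\quad|\nu(X)-\mu(X)|\le C_B\,\sigma\sqrt{H(\nu|\mu)}. \tag{5}$$

### 3.1 Smooth Functionals

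**Lemma 3.1** *For $q\le n$ we have $|F\circ\Phi_{q,n}|_*\le C\rho^{n-q}|F|_*$.*

**Proof:** For a measure-valued map $\Psi$, put $[\Psi]_i=\sup_{\|f\|\le1}[\Psi(\cdot)(f)]_i$. By $(\mathcal R)$,
$$|e^{U_n(\cdot,x,y)}|_*\le Ca_n^2e^{a_n}, \tag{6}$$
and the right side has bounded integral under $R_n(x,\cdot)$. Write
$$\Phi_n(\nu)-\Phi_n(\mu)=(\nu-\mu)\mathcal K_{n,\mu}+\mu(\mathcal K_{n,\nu}-\mathcal K_{n,\mu})+(\nu-\mu)(\mathcal K_{n,\nu}-\mathcal K_{n,\mu}).$$
The last term has norm $O(\|\nu-\mu\|^2)$, and the middle term can be expanded under the integral. Thus $[\Phi_n]_1+[\Phi_n]_2\le C$.

Composing the expansions gives
$$[F\circ\Psi]_1\le[F]_1[\Psi]_1,\qquad[F\circ\Psi]_2\le[F]_2[\Psi]_1^2+2[F]_1[\Psi]_2 .$$
By $(\mathcal S)$, composition with $L$ consecutive maps therefore replaces the pair $([F]_1,[F]_2)$ by at most $(\frac12[F]_1,\frac14[F]_2+C[F]_1)$. Iteration proves the lemma. ■

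The next lemma is a form of the usual $1/N$ weak error bound; compare [7].

**Lemma 3.2** *Let $Y^1,\dots,Y^N$ be independent with laws $\mu^1,\dots,\mu^N$, and let $\bar\mu=\frac1N\sum_i\mu^i$. Then*
$$|\mathbb EF(m(Y))-F(\bar\mu)|\le\frac{4[F]_2}N,\qquad\log\mathbb Ee^{F(m(Y))-\mathbb EF(m(Y))}\le\frac{[F]_1^2}{2N}.$$

**Proof:** Replace $\mu^i$ by $\delta_{Y^i}$ in $\bar\mu$, one index at a time. Each replacement has norm at most $2/N$, and its first order term has conditional mean zero. This gives the first bound. The second is the bounded differences inequality. ■

### 3.2 Conditioning on One Path

Fix $k\ge0$ and $z=(z_0,\dots,z_k)$. The *pinned chain* is the particle system in which the first particle is forced to follow $z$. Its transitions are
$$\Pi_j(x,\cdot)=\delta_{z_j}\otimes\bigotimes_{i\ge2}\mathcal K_{j,m(x)}(x^i,\cdot),\qquad x^1=z_{j-1},$$
and its expectation is denoted by $\mathbb E^z$. For $j=0$ we use the conventions $\Pi_0(x,\cdot)=\delta_{z_0}\otimes\eta_0^{\otimes(N-1)}$ and $\Phi_0(m(x))=\eta_0$.

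The average of the marginals of $\Pi_j(x,\cdot)$ is within $2/N$ of $\Phi_j(m(x))$. Lemma 3.2 thus gives
$$|\Pi_j(F\circ m)(x)-F(\Phi_j(m(x)))|\le4|F|_*/N. \tag{7}$$

Put $v_t=U_{t+1}(\cdot,z_t,z_{t+1})$ and
$$h_{j,r}(x)=\mathbb E^z\Big(\exp\sum_{t=j}^{r-1}v_t(m_t)\,\Big|\,\xi_j=x\Big),\qquad h_j=h_{j,k}.$$
By Bayes' formula, the conditional law $\bar{\mathbf P}$ of $(\xi_0,\dots,\xi_k)$ given $\xi^1_{[0,k]}=z$ is the law of the pinned chain, weighted by $\exp\sum_{t<k}v_t(m_t)$ and normalized. It is Markov, with transitions
$$\bar\Pi_j(x,dx')=\Pi_j(x,dx')\,h_j(x')/\Pi_jh_j(x).$$
Finally, set
$$\alpha_j=\max\big(\{1\}\cup\{a_t(z_{t-1},z_t):j<t\le k\}\big),\qquad w_j=(k-j+1)\alpha_j^2 .$$

**Lemma 3.3** *For $j\le r\le k$, let $V_{j,r}=\sum_{t=j}^{r-1}v_t\circ\Phi_{j,t}$. Then $|V_{j,r}|_*\le C\alpha_j$, and for $\theta\in\{1,2\}$,*
$$\log\mathbb E^z\Big(\exp\theta\sum_{t=j}^{r-1}v_t(m_t)\,\Big|\,\xi_j=x\Big)=\theta V_{j,r}(m(x))+O\Big(\frac{(r-j)\alpha_j^2}N\Big).$$

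**Proof:** The first claim follows from Lemma 3.1. By Lemma 3.2, Jensen's inequality and (7),
$$\log\Pi_t(e^{V\circ m})(x)=V(\Phi_t(m(x)))+O\big((|V|_*+|V|_*^2)/N\big).$$
Since $V_{t-1,r}=v_{t-1}+V_{t,r}\circ\Phi_t$, backward induction gives the second claim. ■

**Lemma 3.4** *Let $|F|_*\le1$, let $\nu\in\mathbf M_1(E^N)$, and put $H=H(\nu|\bar\Pi_j(x,\cdot))$. Then*
$$|\nu(F\circ m)-F(\Phi_j(m(x)))|\le C\big(1\wedge(w_j/N)+\sqrt{H/N}\big). \tag{8}$$
*If $w_j\le N$, then also*
$$|\nu(F\circ m)-\bar\Pi_j(F\circ m)(x)|\le C\sqrt{H/N}. \tag{9}$$

**Proof:** If $w_j>N$, then (8) holds because $F$ has oscillation at most 2. Suppose $w_j\le N$, and take moments under $\Pi_j(x,\cdot)$.

By Lemma 3.3, $h_j$ is proportional to $e^{X+Y}$, where $X$ is the centered version of $V_{j,k}\circ m$ and $|Y|\le Cw_j/N$. Lemma 3.2 gives $\|e^X-1\|_2\le C\alpha_j/\sqrt N$. Also, $e^{X+Y}$ has mean at least $e^{-C}$. Hence the density $D=h_j/\Pi_jh_j(x)$ satisfies
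$$\|D-1\|_2\le C\sqrt{w_j/N}\le C .$$

Let $b=\Pi_j(F\circ m)(x)$. The Cauchy-Schwarz inequality and Lemma 3.2 give
$$|\bar\Pi_j(F\circ m)(x)-b|\le C\sqrt{w_j}/N,\qquad\bar\Pi_j(x,\{|F\circ m-b|>r\})\le Ce^{-Nr^2/4}.$$
The second bound and (5) prove (9). The first bound, together with (7), (9) and $w_j\ge1$, proves (8). ■

Let $\bar{\mathbf Q}\ll\bar{\mathbf P}$, and let $\bar{\mathbf Q}_j$ be the conditional law of $\xi_j$ given $\xi_0,\dots,\xi_{j-1}$ under $\bar{\mathbf Q}$. Put
$$e_{j,k}=\mathbb E_{\bar{\mathbf Q}}H\big(\bar{\mathbf Q}_j\,|\,\bar\Pi_j(\xi_{j-1},\cdot)\big).$$
Apply (8) and Lemma 3.1 to each term of
$$F(m_k)-F(\eta_k)=\sum_{j=0}^k\big[F\circ\Phi_{j,k}(m_j)-F\circ\Phi_{j,k}(\Phi_j(m_{j-1}))\big].$$
This yields
$$|\mathbb E_{\bar{\mathbf Q}}F(m_k)-F(\eta_k)|\le C|F|_*\Gamma_k,\qquad\Gamma_k=\sum_{j=0}^k\rho^{k-j}\Big(1\wedge\frac{w_j}N+\sqrt{\frac{e_{j,k}}N}\Big). \tag{10}$$

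Under $(\mathcal R_b)$ we have $w_j\le A^2(k-j+1)$. Taking $\bar{\mathbf Q}=\bar{\mathbf P}$, and starting the sum either at $0$ or at $q+1$, we obtain, uniformly in $z$ and $x$,
$$\mathbb E_{\bar{\mathbf P}}F(m_k)=F(\eta_k)+O(|F|_*/N), \tag{11}$$
$$\bar\Pi_{q+1}\cdots\bar\Pi_k(F\circ m)(x)=F(\Phi_{q,k}(m(x)))+O(|F|_*/N). \tag{12}$$

### 3.3 Mean Error Estimates on Path Space

Let $\mathbf P$ be the law of $(\xi_0,\dots,\xi_n)$, and let $\mathbf Q$ satisfy $H(\mathbf Q|\mathbf P)<\infty$. Denote by $\mathbf P^i$ and $\mathbf Q^i$ the laws of the $i$-th path. The chain rule gives $H(\mathbf Q|\mathbf P)=\sum_{t=0}^nH_t$, where $H_t$ is the mean conditional relative entropy of $\xi_t$ given the past.

For a label $i$ and a time $k<n$, we apply subsection 3.2 with $i$ in place of the first label and with $z=\xi^i_{[0,k]}$. We take for $\bar{\mathbf Q}$ the conditional law of $(\xi_0,\dots,\xi_k)$ given $z$ under $\mathbf Q$. Then
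$$\mathbb E_{\mathbf Q}\,e_{j,k}\le H_j+\dots+H_k. \tag{13}$$
Indeed, the right side is the mean relative entropy of $(\xi_j,\dots,\xi_k)$ given $\xi_0,\dots,\xi_{j-1}$. Expand it by the chain rule, revealing first $\xi^i_{[j,k]}$, then $\xi_j$, then the rest. The second of these three nonnegative terms is the left side.

Write $G_y=\exp U_{k+1}(\cdot,z_k,y)$.

**Lemma 3.5** *Let $\pi$ be a law on $E^{n+1}$ with initial law $\eta_0$ and transitions $\zeta_k(z,y)R_{k+1}(z_k,dy)$, where $\zeta_k>0$. Then*
$$\sum_iH(\mathbf Q^i|\pi)\le2H(\mathbf Q|\mathbf P)+\sum_i\sum_{k=0}^{n-1}\mathbb E_{\mathbf Q}\int R_{k+1}(z_k,dy)\frac{\big(\mathbb E_{\bar{\mathbf Q}}G_y(m_k)-\zeta_k(z,y)\big)^2}{\zeta_k(z,y)}.$$

**Proof:** The variational inequality gives, for any three probability measures,
$$H(\nu|\nu'')=H(\nu|\nu')+\nu\Big(\log\frac{d\nu'}{d\nu''}\Big)\le2H(\nu|\nu')+\chi^2(\nu'|\nu''),$$
where $\nu'\sim\nu''$ and $\chi^2(\nu'|\nu'')=\nu''((d\nu'/d\nu''-1)^2)$.

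Take for $\nu$ the conditional law of $\xi^i_{k+1}$ given $z$ under $\mathbf Q$. Take $\nu'=\mathbb E_{\bar{\mathbf Q}}\mathcal K_{k+1,m_k}(z_k,\cdot)$, and take for $\nu''$ the transition of $\pi$. The $\chi^2$ term is then the integral in the statement.

By joint convexity, $\mathbb E_{\mathbf Q}H(\nu|\nu')$ does not decrease if we condition on the past of the whole system instead of on $z$. The transitions of $\mathbf P$ are product measures, so the resulting quantities sum over $i$ to at most $H_{k+1}$. Likewise, the terms at time $0$ sum to at most $H_0$. The chain rule for $H(\mathbf Q^i|\pi)$ completes the proof. ■

**Proposition 3.6** *We have $\sum_iH(\mathbf Q^i|\eta_{[0,n]})\le\kappa\big(H(\mathbf Q|\mathbf P)+n/N\big)$.*

**Proof:** Apply Lemma 3.5 with $\zeta_k=G_y(\eta_k)$. By (6) and $(\mathcal R)$,
$$\int R_{k+1}(z_k,dy)\,|G_y|_*^2/G_y(\eta_k)\le C.$$
By (10), the integral in Lemma 3.5 is therefore at most $C\Gamma_k^2$.

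Set $\psi_t=N\wedge(a_t(\xi^i_{t-1},\xi^i_t)^4/N)$, so that $\psi_t\le a_t^2$. With $\lambda=1/(2A^2)$,
$$\mathbb E_{\mathbf P}(e^{\lambda\psi_t}\,|\,\xi_{t-1})\le1+\frac\lambda N\int R_t(\xi^i_{t-1},dy)\,a_t^4\,e^{a_t+\lambda a_t^2}\le1+\frac CN .$$
The variational inequality, applied conditionally on the past, gives $\mathbb E_{\mathbf Q}\psi_t\le C(H_t+1/N)$. Moreover,
$$\Big(1\wedge\frac{w_j}N\Big)^2\le(k-j+1)^2\Big(\frac1{N^2}+\frac1N\sum_{t=j+1}^k\psi_t\Big).$$
Combining these bounds with (13) and the Cauchy-Schwarz inequality, we get
$$\mathbb E_{\mathbf Q}\Gamma_k^2\le C\sum_{j=0}^k\rho^{k-j}(k-j+1)^3\Big(\frac1{N^2}+\frac{H_j+\dots+H_k}N\Big).$$
The sum over $k<n$ is at most $C(n/N^2+H(\mathbf Q|\mathbf P)/N)$. It remains to sum over the $N$ labels. ■

**Proof of Theorem 1:** Suppose that $\sum_iH(\mathbf Q^i|\pi)\le\kappa(H(\mathbf Q|\mathbf P)+\delta)$ for all $\mathbf Q$. For bounded $f_i$, choose $\mathbf Q$ proportional to $e^{\sum_if_i(\xi^i)}\mathbf P$. Then
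$$\log\mathbb Ee^{\sum_if_i(\xi^i)}=\sum_i\mathbf Q^i(f_i)-H(\mathbf Q|\mathbf P)\le\delta+\frac1\kappa\sum_i\log\pi(e^{\kappa f_i}). \tag{14}$$
By Proposition 3.6, this applies with $\pi=\eta_{[0,n]}$ and $\delta=n/N$.

Take $f_i=\theta(f-\pi(f))$. Hoeffding's lemma bounds the right side of (14) by $n/N+N\kappa\theta^2/2$, and Markov's inequality gives (2). In particular, the error exceeds $\sqrt{2\kappa}(\sqrt n/N+\sqrt{u/N})$ with probability at most $2e^{-u}$. Integration gives (3).

The error is also at most 2, and $\min(\sqrt N,\sqrt{n/N})\le n^{1/4}$. This proves the last assertion. ■

### 3.4 A Horizon-Free Inequality

In this subsection we assume $(\mathcal R_b)$. To remove the term $n/N$, we show that the system forgets its past, even when it is conditioned on one path.

By $(\mathcal S)$, the measures $\Phi_{q,q+L}(\delta_x)$ and $\Phi_{q,q+L}(\delta_{x'})$ have overlap at least $1/2$. They are bounded above by $e^{AL}R_{q+1}\cdots R_{q+L}(x,\cdot)$ and $e^{AL}R_{q+1}\cdots R_{q+L}(x',\cdot)$, respectively. With $K_t=\mathcal K_{t,\eta_{t-1}}\ge e^{-A}R_t$, it follows that
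$$\beta(R_{q+1}\cdots R_{q+L})\le1-\tfrac12e^{-AL},\qquad\beta(K_{q+1}\cdots K_{q+L})\le1-\tfrac12e^{-2AL}. \tag{15}$$

For particle filters with multinomial resampling, the next lemma is due to Karjalainen, Lee, Singh and Vihola [15]. Their proof uses the fact that a new generation is conditionally i.i.d., which fails here. We use instead a generalized coupling in the sense of [5].

**Lemma 3.7** *For $N\ge N_0$, the transition kernel of $\xi$ over any $\lceil C\log N\rceil$ consecutive steps has Dobrushin coefficient at most $1-c$.*

**Proof:** Put $\varepsilon=e^{-A}/2$ and write $\mathcal K_{t,\mu}=\varepsilon R_t+(1-\varepsilon)\widetilde{\mathcal K}_{t,\mu}$. The density of $\widetilde{\mathcal K}_{t,\mu}$ with respect to $R_t$ is at least $\varepsilon$ and is Lipschitz in $\mu$. Hence
$$H\big(\widetilde{\mathcal K}_{t,\mu}(x,\cdot)\,|\,\widetilde{\mathcal K}_{t,\nu}(x,\cdot)\big)\le C\|\mu-\nu\|^2, \tag{16}$$
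and the same holds for $\mathcal K$.

*The coupling.* A block of $L$ steps can be simulated as follows. Give each label $L$ independent coins, each showing heads with probability $\varepsilon$. A label with $L$ heads is called *free*, and its $R$-path over the block is drawn at the start of the block. The other labels move step by step. They use $R_t$ after heads and $\widetilde{\mathcal K}_{t,m}$ after tails, where $m$ is the current empirical measure.

Run two copies $X,X'$ from arbitrary configurations at time $q$, with the same coins. Couple the two paths of a free label so that they coincide if they start at the same point. By (15), we can arrange that otherwise they end at the same point with probability at least $e^{-AL}/2$. Couple all other moves maximally. These choices are made independently over the labels.

Let $d_t$ be the number of labels with $X^i_t\ne X'^i_t$. A label that disagrees at the start of a block agrees at its end with probability at least $\gamma=\varepsilon^Le^{-AL}/2$. A label that agrees at the start can be separated only by a tails move.

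*First stage.* The probability that label $i$ is separated at step $t+1$ is at most $C\,\mathbb E(\Delta_t+\Delta'_t)$, where
$$\Delta_t=\|\mathcal K_{t+1,m(X_t)}(X^i_t,\cdot)-\mathcal K_{t+1,\eta_t}(X^i_t,\cdot)\|$$
and $\Delta'_t$ is defined from $X'$ in the same way. Condition on the path of label $i$ in $X$ up to time $t$. Apply (12) to $F=(G_y-G_y(\eta_t))^2$, for which $|F|_*\le C$. Lemma 3.1 and integration in $y$ give
$$\mathbb E\Delta_t\le C(\rho^{t-q}+N^{-1/2}).$$
The same bound holds for $\Delta'_t$. For a block starting at time $s$, we thus have
$$\mathbb Ed_{s+L}\le(1-\gamma)\mathbb Ed_s+C(N\rho^{s-q}+\sqrt N).$$
After $O(\log N)$ blocks, $d\le C\sqrt N$ with probability at least $1/2$.

*Second stage.* Start from two configurations with $d\le C\sqrt N$. Modify the coupling so that the tails moves of $X'$ use $m(X)$ in place of $m(X')$. A label that agrees at the start of a block is now never separated. After $b$ blocks, the number of disagreements is at most $d$, and its mean is at most $(1-\gamma)^bd$. After $O(\log N)$ blocks, $X=X'$ with probability at least $1-1/N$.

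The copy $X$ has the correct law. Compare the law of the record of $X'$ (coins, free paths and moves) with its law under the unmodified rule. Given the joint past, only the tails moves have a different conditional law. By the chain rule, convexity and (16), the relative entropy of the former law with respect to the latter is at most
$$CN\sum_t\mathbb E(d_t/N)^2\le\frac CN\sum_{b\ge0}(1-\gamma)^bd^2\le C .$$
Two laws with relative entropy at most $C$ have overlap at least $e^{-C}/2$, by the Bretagnolle-Huber inequality. The true transition laws from the two configurations therefore have overlap at least $e^{-C}/2-1/N$.

Overlap is jointly concave, so the two stages together prove the lemma. ■

**Lemma 3.8** *Let $T=\lceil N^{1/4}\rceil$. For $N\ge N_0$, every $z$ and $0\le j\le k-T$, we have $\beta(\bar\Pi_{j+1}\cdots\bar\Pi_{j+T})\le1/2$.*

**Proof:** Let $W=\exp\sum_{t=j}^{j+T-1}v_t(m_t)$, and define the Markov kernel
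$$S_j(x,\cdot)=\mathbb E^z(W1_{\{\xi_{j+T}\in\cdot\}}\,|\,\xi_j=x)/h_{j,j+T}(x).$$
Lemma 3.3 gives $\mathbb E^z(W^2|\xi_j)/\mathbb E^z(W|\xi_j)^2\le e^{CT/N}$. Hence $S_j(x,\cdot)$ is within $C\sqrt{T/N}$ of $\Pi_{j+1}\cdots\Pi_{j+T}(x,\cdot)$ in total variation.

Pinning changes the empirical measure by at most $2/N$. By (16) for $\mathcal K$, the chain rule and convexity, the law of labels $2,\dots,N$ over these $T$ steps in the original system has relative entropy at most $CT/N$ with respect to their law in the pinned chain. Pinsker's inequality and Lemma 3.7 now give
$$\beta(S_j)\le\beta_N:=(1-c)^{\lfloor T/\lceil C\log N\rceil\rfloor}+C\sqrt{T/N}\longrightarrow0 .$$

For a positive function $h$, write $\tau(h)=\sup h/\inf h$. By Lemma 3.3, there is $B=B(A,L)$ such that $\tau(h_{j,r})\le B$ whenever $r-j\le T$. Since $h_j=h_{j,j+T}\,S_jh_{j+T}$,
$$\tau(h_j)\le B\big(1+\beta_N\,\tau(h_{j+T})\big).$$
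Choose $N_0$ so that $4B\beta_N\le1$ for $N\geq N_0$. Backward induction gives $\tau(h_j)\le2B$ for all $j$.

The kernel in the statement is $S_j(x,dx')h(x')/S_jh(x)$, with $h=h_{j+T}$. For $0\le f\le1$ and $b=\nu(hf)/\nu(h)$,
$$\Big|\frac{\mu(hf)}{\mu(h)}-b\Big|=\frac{|(\mu-\nu)(h(f-b))|}{\mu(h)}\le\tfrac12\|\mu-\nu\|\,\tau(h).$$
Its Dobrushin coefficient is therefore at most $2B\beta_N\le1/2$. ■

**Proposition 3.9** *We have $\sum_iH(\mathbf Q^i|\mathbf P^1)\le\kappa H(\mathbf Q|\mathbf P)$.*

**Proof:** For $N<N_0$, this holds with $\kappa=N_0$, because relative entropy decreases under projections. Let $N\ge N_0$, where $N_0$ is also large enough that $A^2(T+1)\le N$.

Fix $k$, $z$ and $F$ with $|F|_*\le1$. Put $u_j=\bar\Pi_{j+1}\cdots\bar\Pi_k(F\circ m)$. We claim that, for every $\nu$ and $x$,
$$|\nu(u_j)-\bar\Pi_ju_j(x)|\le\sigma_{k-j}\sqrt{H(\nu|\bar\Pi_j(x,\cdot))},\qquad\sigma_l=C\Big(\frac{\rho^l}{\sqrt N}+\frac{2^{-l/T}}N\Big). \tag{17}$$

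Suppose first that $k-j\le T$. By (12), $u_j=F\circ\Phi_{j,k}\circ m+O(1/N)$. Apply (9) and Lemma 3.1 to the first term, and Pinsker's inequality to the remainder.

Suppose next that $k-j>T$. By (12), $u_{k-T}$ has oscillation at most $C(\rho^T+1/N)\le C/N$. By Lemma 3.8, $u_j$ has oscillation at most $C2^{-(k-j)/T}/N$. Pinsker's inequality again gives (17).

Since $u_{j-1}=\bar\Pi_ju_j$ for $j\geq1$, and $\bar\Pi_0u_0=\mathbb E_{\bar{\mathbf P}}F(m_k)$, telescoping yields
$$|\mathbb E_{\bar{\mathbf Q}}F(m_k)-\mathbb E_{\bar{\mathbf P}}F(m_k)|\le\sum_{l=0}^k\sigma_l\sqrt{e_{k-l,k}} .$$

Apply Lemma 3.5 with $\pi=\mathbf P^1$, for which $\zeta_k=\mathbb E_{\bar{\mathbf P}}G_y(m_k)\ge e^{-A}$. By (13), $\sum_k\mathbb E_{\mathbf Q}e_{k-l,k}\le(l+1)H(\mathbf Q|\mathbf P)$. By Minkowski's inequality, each label contributes to the last term of Lemma 3.5 at most
$$C\Big(\sum_{l\ge0}\sigma_l\sqrt{l+1}\Big)^2H(\mathbf Q|\mathbf P)\le C\Big(\frac1{\sqrt N}+\frac{T^{3/2}}N\Big)^2H(\mathbf Q|\mathbf P)\le\frac CNH(\mathbf Q|\mathbf P).$$
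Summing over the labels completes the proof. ■

**Proof of Theorem 2:** Proposition 3.9 and (14), with $\delta=0$, give (4) for functions of finitely many coordinates. The general case follows by approximating each $f_i$ in $\mathbb L_1$ by uniformly bounded functions of this kind. The tail bound follows as in Theorem 1.

For (ii), it remains to prove that $\|\mathrm{Law}(\xi^1_I)-\eta_I\|\le C\sqrt{|I|}/N$. By (11), the conditional law of $\xi^1_t$ given its own past satisfies
$$\mathbb P(\xi^1_t\in dy\,|\,\xi^1_{[0,t-1]})=(1+O(1/N))\,K_t(\xi^1_{t-1},dy), \tag{18}$$
uniformly in $t$, $y$ and the past.

Let $\mathfrak h(\mu,\nu)^2=1-\int\sqrt{d\mu\,d\nu}$. Then $\mathfrak h$ is a metric and $\mathfrak h^2$ is jointly convex. Moreover, $\mathfrak h(\mu K,\nu K)^2\le\beta(K)\,\mathfrak h(\mu,\nu)^2$ for every Markov kernel $K$ [12].

Fix $s<t$, and let $\pi_r$ be the conditional law of $\xi^1_r$ given $\xi^1_{[0,s]}$. By (18) and convexity, $\mathfrak h(\pi_r,\pi_{r-1}K_r)\le C/N$ for $r>s$. The triangle inequality and (15) give
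$$\mathfrak h\big(\pi_t,K_{s+1}\cdots K_t(\xi^1_s,\cdot)\big)\le\frac CN\sum_{r=s+1}^t\beta(K_{r+1}\cdots K_t)^{1/2}\le\frac CN .$$
The same argument without conditioning gives $\mathfrak h(\mathrm{Law}(\xi^1_t),\eta_t)\le C/N$.

If $s<t$ are consecutive elements of $I$, convexity shows that the displayed bound persists when we condition only on the coordinates in $I\cap[0,s]$. Integrating out the coordinates from last to first, we find that $1-\mathfrak h(\mathrm{Law}(\xi^1_I),\eta_I)^2\ge(1-C/N^2)_+^{|I|}$. Since $\|\mu-\nu\|\le2\sqrt2\,\mathfrak h(\mu,\nu)$, the required bound follows. ■

### 3.5 Applications

#### 3.5.1 Feynman-Kac distributions

Let $g_n>1$ be bounded potentials and let $P_n$ be Markov kernels. The two algorithms of [11] have the kernels
$$\overline{\mathcal K}_{n,\mu}(x,\cdot)=\frac{\int\mu(du)\,g_{n-1}(u)P_n(u,\cdot)}{\mu(g_{n-1})},$$
$$\widehat{\mathcal K}_{n,\mu}(x,\cdot)=\frac{P_n(x,\cdot)+\int\mu(du)\,(g_{n-1}(u)-1)P_n(u,\cdot)}{\mu(g_{n-1})}.$$
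Assume, as in [11, §3.3.1], that $P_n(x,\cdot)\ge\epsilon P_n(x',\cdot)$ for some $\epsilon>0$ and all $n,x,x'$, and that $\sup_n\mathrm{osc}(\log g_n)<\infty$. The stability hypotheses (21)–(26) of [11] are verified there, so $(\mathcal S)$ holds.

Fix $x_*\in E$ and take $R_n(x,\cdot)=P_n(x_*,\cdot)$. Let $\varphi(u,y)\in[\epsilon,1/\epsilon]$ be the density of $P_n(u,\cdot)$ with respect to this measure. With $g=g_{n-1}$, both kernels have a density of the form $\mu(gv)/\mu(g)$, where respectively
$$v=\varphi(\cdot,y)\qquad\text{and}\qquad v=\varphi(x,y)/g+(1-1/g)\,\varphi(\cdot,y).$$
In both cases $v$ takes values in $[\epsilon,1/\epsilon]$. After dividing $g$ by $\|g\|$, the function $U_n=\log\mu(gv)-\log\mu(g)$ is a difference of logarithms of linear functionals, each bounded above and away from zero. Thus $(\mathcal R_b)$ holds, and Theorems 1 and 2 apply to both algorithms.

#### 3.5.2 Gaussian mean field models

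Let $\mathcal K_{n,\mu}(x,\cdot)=\mathcal N(b_n(x,\mu),\mathrm{Id})$ on $\mathbb R^d$. Suppose that the coordinates of $b_n(x,\cdot)$ and their seminorms $|\cdot|_*$ are bounded uniformly in $n$ and $x$. With $R_n=\mathcal N(0,\mathrm{Id})$ we have $U_n=y\cdot b_n-|b_n|^2/2$. Hence $(\mathcal R)$ holds with $a_n$ a constant multiple of $1+|y|$.

Let $\bar\beta=\sup_{n,\mu}\beta(\mathcal K_{n,\mu})<1$, and let $\lambda$ be a uniform Lipschitz constant of $b_n(x,\cdot)$. Then $[\Phi_n]_1\le\bar\beta+\lambda$. Theorem 1 applies when $\bar\beta+\lambda<1$, and more generally whenever $(\mathcal S)$ holds.

#### 3.5.3 McKean's Maxwellian gas

Here $E=\{-1,1\}$ and $\mathcal K_{n,\mu}(x,\{y\})=(1+xy\,\mu(s))/2$, with $s(x)=x$. The means $u_n=\eta_n(s)$ satisfy $u_{n+1}=u_n^2$. Condition $(\mathcal S)$ fails. Nevertheless, (3) holds whenever $|u_0|<1$, with a constant depending on $u_0$.

To see this, choose a smooth $\chi$ supported in $[-1,1]$, with $|\chi|\le1$ and $\chi(u)=u$ for $|u|\le1/2$. In $\mathcal K_{n,\mu}$, replace $\mu(s)$ by
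$$u_{n-1}+\delta\chi\big((\mu(s)-u_{n-1})/\delta\big).$$
This does not change the McKean measure. For small $\delta$, the modified model satisfies $(\mathcal R_b)$. Its one-step maps have Lipschitz constant $O(|u_{n-1}|+\delta)$, so it also satisfies $(\mathcal S)$.

The original and modified systems can be coupled so that they agree until $|m_t(s)-u_t|>\delta/2$. By Theorem 2, this happens by time $n$ with probability at most $C(n+1)e^{-cN}$. For $n\le N^2$, this event adds at most $Ce^{-cN/p}\le C\sqrt{p/N}$ to the error, after adjusting the constants. For $n>N^2$, (3) is trivial.

## 4 Lower bounds

**Proof of Theorem 3:** Take $E=\{0,1\}$, $\eta_0$ uniform, $g_n(0)=2$, $g_n(1)=4$ and $P_n(x,\{x\})=2/3$. Subsection 3.5.1 applies. Identify each measure with the mass that it gives to $1$. For both algorithms,
$$\mathbb E(m_{t+1}|\xi_t)=\phi(m_t),\qquad\eta_{t+1}=\phi(\eta_t),\qquad\phi(u)=\frac13+\frac{2u}{3(1+u)} .$$
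The function $\phi$ is increasing, and $\phi''\le-1/6$ on $[0,1]$.

Given the past, the particles are independent, and each equals $1$ with probability in $[1/3,2/3]$. Hence $\mathrm{Var}(m_t)\ge2/(9N)$, and
$$\mathbb Em_{t+1}\le\phi(\mathbb Em_t)-\frac1{54N}.$$
By induction and exchangeability, $\eta_t-\mathbb E\xi^1_t\ge1/(54N)$ for every $t\ge1$.

Let $1\le n\le N^2$, and take norms under $\eta_{[0,n]}$. Put
$$Z(x)=n^{-1/2}\sum_{t=1}^n(\eta_t-x_t),\qquad D=d\mathbf P^1/d\eta_{[0,n]}.$$
The variable $Z$ is centered. The kernels $K_t$ have Dobrushin coefficient at most $1/3$, so the Doob martingale of $\sqrt nZ$ has increments bounded by $3/2$. Thus $\|Z\|_4\le C$.

By (18), $D$ is a product of $n$ factors $1+O(1/N)$, each with conditional mean one. Therefore $\|D\|_2^2\le(1+C/N^2)^n$, and $\|D-1\|_2\le C\sqrt n/N$. Hölder's inequality gives
$$\frac{\sqrt n}{54N}\le\eta_{[0,n]}\big((D-1)Z\big)\le\|D-1\|_1^{1/2}\|D-1\|_2^{1/2}\|Z\|_4 .$$
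It follows that $\|\mathbf P^1-\eta_{[0,n]}\|=\|D-1\|_1\ge c\sqrt n/N$.

This distance is nondecreasing in $n$. It is also a lower bound for $e_p(n,N)$, since $\mathbb E\eta^N_{[0,n]}(f)=\mathbf P^1(f)$. Hence $e_p(n,N)\ge c\min(1,\sqrt n/N)$ for all $n$.

For $f(x)=2x_0-1$, the error is an average of $N$ independent signs. Its $\mathbb L_p$-norm is at least $c\min(1,\sqrt{p/N})$, by the standard lower bound on binomial tails. Together, the two bounds give the first assertion. The choices $N=\lceil p\rceil$ and $N=\lceil\sqrt n\rceil\vee1$ show that $c_p(n)\ge c(\sqrt p+n^{1/4})$, which matches Theorem 1. ■

We finish by showing that the hypotheses of [11] alone do not imply (3).

Let $E=\{-1,1\}\times\{0,1\}$, let $s$ be the first coordinate, and let $\gamma:[-1,1]\to[0,1]$ be Lipschitz. Set
$$\mathcal K_{n,\mu}(x,\cdot)=\mathrm{Uniform}\otimes\mathrm{Bernoulli}(\gamma(\mu(s))),\qquad\eta_0=\mathrm{Uniform}\otimes\mathrm{Bernoulli}(\gamma(0)).$$
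The Lipschitz condition of [11] holds. So do its stability hypotheses, because $\Phi_{q,q+2}$ is constant.

The variables $m_t(s)$ are independent averages of $N$ signs. The second coordinates of one particle at times $1,\dots,n$ are therefore i.i.d. Bernoulli with parameter $\mathbb E\gamma(m_0(s))$. Under the McKean measure they are i.i.d. with parameter $\gamma(0)$.

- If $\gamma(u)=u^2$, the kernels are smooth in $\mu$, but their densities degenerate. The two parameters are $1/N$ and $0$.
- If $\gamma(u)=\frac12+\frac14|u|$, the log-densities are bounded and Lipschitz, but not smooth. The two parameters differ by a quantity of order $N^{-1/2}$.

In both cases $e_1(N,N)$ stays bounded away from zero, whereas (3) would give $O(N^{-1/2})$. Thus neither the control on the densities nor the second order smoothness can be removed from $(\mathcal R)$.
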